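\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,theorem}
\usepackage[square,comma,numbers,sort&compress]{natbib}

{\theorembodyfont{\normalfont}\newtheorem{definition}{Definition}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathrm{E}}

\title{\bf Near coincidence of Levenshtein spheres with distant centers and a worst-case limit on string clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural mixture model for string data has components in which the
probability of a string depends only on its distance from a location
string. One expects components with distant locations to be
distinguishable. We show that under the Levenshtein distance this can
fail at arbitrarily low noise levels. Fix an alphabet of $a\geq2$
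letters. For every $\delta\in(0,1/15]$, and for all but countably many
$\delta\in(0,a-1)$, there is $\epsilon>0$ with the following property.
For all large $n$, there are at least $e^{\epsilon n}$ strings of length
$n$, at pairwise distance at least $\epsilon n$, whose spheres of radius
$\lfloor\delta n\rfloor$ have all but a fraction
$\exp(-n^{1/(3\log\log n)})$ of their elements in common. For mixtures
of the uniform distributions on these spheres, or on the corresponding
balls, the Bayes classifier is asymptotically no better than guessing,
and quasipolynomially many observations do not determine a center to
within $\epsilon n/2$. For the Laplace-like distribution, the loss of
information is proved only for observations at distance close to
$\delta n$ from their location. The proof identifies certain spheres with
level sets of a potential function and also gives volume formulas. For
example, if $r/n$ tends to a point of $(1/3,(\sqrt5-1)/2)$, the number of
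binary strings at distance $r$ from $(01)^{n/2}$ is asymptotic to the
Fibonacci number $F_{n+2r+2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Biological sequences and texts are commonly compared by the Levenshtein
distance, and a cluster of such data is commonly pictured as a cloud of
strings around a representative. Koyano, Hayashida, and
Akutsu~\cite{KHA} turned this picture into a statistical model. Their
Laplace-like distribution draws a random radius and then a uniformly
random string from the sphere of that radius around a location string.
They studied mixtures of these distributions and clustering by posterior
probabilities, with theorems mainly for an extension of the Hamming
distance. For the Levenshtein distance they pointed out two obstacles:
the size of a sphere is not known, and the median
string~\cite{Kohonen} of a symmetric unimodal distribution need not be
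its mode.

Clustering by posterior probabilities is optimal, but optimality does not
say how often it is correct. In this study, we ask how far apart the
location strings must be for clustering to be possible at all. Suppose
that they have length $n$ and that the radius is about $\delta n$. A
separation of more than twice the radius suffices in any metric space.
Under the Hamming distance on $a$ letters, with $\delta<1-1/a$, far less
is needed, because the probability of confusing two locations decays
exponentially in their distance, uniformly in $n$. Kim, Liu, and
Tran~\cite{KLT} established exponential decay of the intersection of two
balls in several metric spaces. We show that the Levenshtein distance
behaves in the opposite way. For every $\delta\leq1/15$, and for all but
countably many $\delta<a-1$, there are exponentially many locations, at
pairwise distance of order $n$, such that a random string at distance
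$\lfloor\delta n\rfloor$ from one of them is with high probability at
\emph{exactly} that distance from all of them. At these noise levels, the
separation needed in the worst case is thus of the same order in $n$ as
the separation needed against adversarial edits.

The sizes of Levenshtein balls are studied in~\cite{KH,CZ}. Intersections
of error balls are the subject of Levenshtein's reconstruction
problem~\cite{Lev}; the results for deletions in~\cite{GY,PGK} give small
intersections when the radius is fixed. A related model deletes each
letter of a binary string independently with a fixed probability. In that
model, exact recovery of a worst-case string requires
$n^{\Omega(\log\log n)}$ observations~\cite{OAI}, and quasipolynomially
many suffice~\cite{BVW}. Approximate recovery is studied
in~\cite{DRRS,CP}. Our result shows that noise that is symmetric in the
Levenshtein distance is harder: at the noise levels above,
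quasipolynomially many observations do not suffice even for recovery
within a small linear error.

The proof draws on several earlier ideas. Our potential function is an
analog of a Busemann function. That subsequence statistics against a
periodic string are piecewise linear in its length was shown by Bukh and
Cox~\cite{BC}, and the convexity that we use is the usual Monge property
of alignments (see~\cite{Tiskin}). The multiscale step belongs to the
family of embedding problems for random sequences~\cite{Gacs,KLSV,BS}. It
is closest to~\cite{KLSV}, where a deterministic hierarchical sequence is
made compatible with a random one. We use no theorem from these papers.

In Section~\ref{sec:spheres}, we define the property to be proved and the
growth rates of spheres. In Section~\ref{sec:level}, we show that, in a
window of radii, the spheres around a tandem repeat and around many
perturbations of it are essentially level sets of one function. In
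Section~\ref{sec:main}, we move the window to a prescribed radius and
obtain the main result, Theorem~\ref{thm:main}. Its consequences for
clustering are derived in Section~\ref{sec:cluster}. All proofs are in the
Appendix.

\section{Spheres and symmetric distributions on a set of strings}
\label{sec:spheres}

Let $A$ be an alphabet of $a\geq2$ letters, two of which are called $0$
and $1$, and let $A^{\ast}$ be the set of finite strings on $A$. The
Levenshtein distance $d(x,t)$ is the least number of insertions,
deletions, and substitutions of letters that transform $x$ into $t$. As
in~\cite{KHA}, we write
\[
U(x,r)=\{t\in A^{\ast}:d(x,t)\leq r\},\qquad
\partial U(x,r)=\{t\in A^{\ast}:d(x,t)=r\}.
\]
For a random nonnegative integer $R$, the \emph{symmetric distribution}
with location $\lambda$ and radius $R$ is that of a uniformly random
element of $\partial U(\lambda,R)$. The Laplace-like distribution with
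dispersion $\rho$ is the case in which $R$ is geometric with mean $\rho$.
Logarithms are natural, and we set
\[
\zeta_n=\exp\bigl(-n^{1/(3\log\log n)}\bigr).
\]
This quantity is eventually smaller than $\exp(-(\log n)^C)$ for every
fixed $C$.

\begin{definition}
\label{def:conf}
We call $\delta>0$ \emph{confounding} if there is $\epsilon>0$ such that,
for all sufficiently large $n$, some set $\Lambda_n$ of strings of length
$n$ satisfies the following conditions:
(i) $|\Lambda_n|\geq e^{\epsilon n}$;
(ii) distinct elements of $\Lambda_n$ are at distance at least
$\epsilon n$;
(iii) for every $\lambda\in\Lambda_n$ and every integer $r$ with
$|r-\delta n|\leq\epsilon n$,
\[
\Bigl|\bigcap_{\lambda'\in\Lambda_n}\partial U(\lambda',r)\Bigr|
\geq(1-\zeta_n)\,|\partial U(\lambda,r)|.
\]
\end{definition}

The range of interest is $\delta<a-1$. Beyond it, almost every string of
length $n+r$ contains a given string of length $n$ as a subsequence, and
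two spheres nearly coincide for this simple reason.

For $0<\vartheta<1/a$, we put $b=(a-1)\vartheta$ and
$G_\vartheta(x)=\sum_{t\in A^{\ast}}\vartheta^{d(x,t)}$. For a nonempty
string $y$, we define
\[
p_y(\vartheta)=\lim_{N\to\infty}\frac{\log G_\vartheta(y^N)}{N|y|},
\qquad
\kappa_y(\vartheta)=\frac{p_y(\vartheta)}{\log(1/\vartheta)}.
\]

\begin{lemma}
\label{lem:growth}
The limit $p_y$ exists and is a nondecreasing convex function of
$\log\vartheta$. We have
\[
p_0(\vartheta)=-\log(1-b)\leq p_y(\vartheta)\leq\log a,
\]
and $\kappa_y$ is an increasing homeomorphism from $(0,1/a)$ onto $(0,1)$.
\end{lemma}

We call $\sigma$ a \emph{slope} of $p_y$ at $\theta$ if
$p_y(\vartheta)\geq p_y(\theta)+\sigma\log(\vartheta/\theta)$ for all
$\vartheta$. The only slope of $p_0$ at $\theta$ is
\[
\beta(\theta)=\frac{(a-1)\theta}{1-(a-1)\theta},
\]
which increases from $0$ to $a-1$ as $\theta$ runs through $(0,1/a)$.

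\section{Spheres as level sets of a potential function on $A^{\ast}$}
\label{sec:level}

A ball is contained in a sublevel set of any $1$-Lipschitz function. We
look for a function whose sublevel set is almost filled by the ball. Let
$w$ be a string of length $L\geq2$ that is primitive, that is, not a power
of a shorter string. For a real number $c\in(0,L)$, we define
\[
\Phi(t)=\min_{N\geq0}\{d(w^N,t)+cN\}.
\]
Thus $t$ is compared with a tandem repeat of any length, at a price $c$
for each copy of $w$. We call a minimizing $N$ \emph{optimal} for $t$, and
we set $M=4L^2+1$.

\begin{lemma}
\label{lem:phi}
The following hold for all $t,t'\in A^{\ast}$.

(a) $|\Phi(t)-\Phi(t')|\leq d(t,t')$, \ $c|t|/L\leq\Phi(t)\leq|t|$, \ and
\ $0\leq\Phi(t)+\Phi(t')-\Phi(tt')\leq L$.

(b) The sequence $d(w^N,t)$ is convex in $N$. Hence the optimal values of
$N$ form an integer interval $[N^-(t),N^+(t)]$.

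(c) If $c\leq L-1$, then $\Phi(tw^{2M}t')=\Phi(tw^M)+\Phi(w^Mt')$.

(d) If $c\geq L-1$, then $\Phi(t)=|t|-(L-c)N_0(t)$, where $N_0(t)$ is the
largest $N$ such that $w^N$ is a subsequence of $t$.
\end{lemma}

Part (c) lets us cut a string into blocks. Let $\mathcal F$ be the set of
strings that do not contain $w^{2M}$ as a contiguous substring. Let
$\mathcal V$ be the set of strings $v$ such that $w^{2M}$ occurs in
$vw^{2M}$ only at the end. Reading from the left, we can write each
$t\notin\mathcal F$ uniquely as
\begin{equation}
t=(v_0w^M)(w^Mv_1w^M)\cdots(w^Mv_kw^M)(w^Mv_{\ast}),\qquad
k\geq0,\ v_i\in\mathcal V,\ v_{\ast}\in\mathcal F.
\label{eq:blocks}
\end{equation}
If $c\leq L-1$, then $\Phi(t)$ is the sum of the values of $\Phi$ on these
blocks. We write $H_s=\{t\in A^{\ast}:\Phi(t)=s\}$.

\begin{lemma}
\label{lem:renewal}
Let $\theta$ be the solution of $\kappa_w(\theta)=c/L$.

(a) The series $\sum_t\vartheta^{\Phi(t)}$ converges for
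$\vartheta<\theta$ and diverges for $\vartheta>\theta$.

(b) If $c\leq L-1$, then
$\sum_{v\in\mathcal V}\theta^{\Phi(w^Mvw^M)}=1$, and
$\sum_{t\in\mathcal F}\vartheta^{\Phi(t)}$ converges for some
$\vartheta>\theta$.

(c) If $c$ is an integer, then $|H_s|\theta^s$ has a finite positive limit
as $s\to\infty$.
\end{lemma}

\begin{definition}
We call $(w,c,u)$ a \emph{tie} if $w$ and $c$ are as above and $u$ is a
string with $|u|=d(u,w)+c\leq L$.
\end{definition}

In a tie, $c$ is an integer, and $u$ is nonempty and different from $w$.
For example, we may take $c=L-1$ and change one letter of $w$ to obtain
$u$. If $L+c$ is an even integer, we may take for $u$ the prefix of $w$ of
length $(L+c)/2$. The point of the definition is that the block $w^Muw^M$
has two consecutive optimal values of $N$. Each occurrence of this block
allows an optimal alignment to slip by one period.

For $Z\subset\{1,\ldots,N\}$, let $x_Z$ be the string obtained from $w^N$
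by inserting $u$ after the $y$-th copy of $w$ for each $y\in Z$. Since
$\Phi(x_Z)\leq cN+|u||Z|$, Lemma~\ref{lem:phi}(a) gives
\begin{equation}
d(x_Z,t)\geq\Phi(t)-cN-|u||Z|\qquad\mbox{for all }t\in A^{\ast}.
\label{eq:lower}
\end{equation}
The right-hand side does not depend on the positions of the insertions.

\begin{theorem}
\label{thm:level}
For every tie $(w,c,u)$ there are numbers $0<\nu^-<\nu^+$ with the
following properties. Let $I$ be a compact subinterval of $(\nu^-,\nu^+)$.
There are $\eta>0$ and, for all large $N$, sets
$Y_N\subset\{1,\ldots,N\}$ with $|Y_N|\geq\eta N$ such that (a) and (b)
hold for all integers $s$ with $N/s\in I$.

(a) For all but a fraction $\exp(-N^{0.34/\log\log N})$ of the strings
$t\in H_s$, equality holds in (\ref{eq:lower}) simultaneously for all
$Z\subset Y_N$.

(b) $|\partial U(x_Z,s-cN-|u||Z|)|=(1+o(1))|H_s|$ as $N\to\infty$,
uniformly in $s$ and $Z\subset Y_N$.

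\noindent Moreover, (c) for every $\nu\in(\nu^-,\nu^+)$, the number
$(1/\nu-c)/L$ is a slope of $p_w$ at the point $\theta$ of
Lemma~\ref{lem:renewal}.
\end{theorem}

In the simplest case, the level sets can be counted exactly.

\begin{corollary}
\label{cor:fib}
Let $A=\{0,1\}$, and let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci
numbers. If $n$ is even, $n\to\infty$, and $r/n$ stays in a compact subset
of $(1/3,(\sqrt5-1)/2)$, then
\[
\bigl|\partial U\bigl((01)^{n/2},r\bigr)\bigr|=(1+o(1))F_{n+2r+2}.
\]
\end{corollary}

\section{Near coincidence of spheres at a prescribed radius}
\label{sec:main}

Theorem~\ref{thm:level} concerns a window of radii that may be very
narrow. To move the window, we append a long run of the letter $0$ to
every center. The run absorbs about $\beta(\theta)$ edits per letter, so
its length controls the total radius, provided that the repeat absorbs
edits at a different rate.

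\begin{proposition}
\label{prop:criterion}
Let $\theta_0\in(0,1/a)$ and $\delta=\beta(\theta_0)$. If there is a
string $y$, containing at least two different letters, such that $\delta$
is not a slope of $p_y$ at $\theta_0$, then $\delta$ is confounding.
\end{proposition}

We verify this condition with $y=01$ for small $\delta$, and with
$y=0^{L-1}1$ in general. This gives our main result.

\begin{theorem}
\label{thm:main}
Let $a\geq2$. Every $\delta\in(0,1/15]$ is confounding, and so are all but
countably many $\delta\in(0,a-1)$.
\end{theorem}

\section{String clustering based on symmetric distributions on $A^{\ast}$}
\label{sec:cluster}

In this section, $\delta$ is confounding, $\epsilon$ and $\Lambda_n$ are
as in Definition~\ref{def:conf}, and $n$ is sufficiently large.

\begin{corollary}
\label{cor:cluster}
Suppose that either (i) each $Q_\lambda$ is the uniform distribution on
$U(\lambda,\lfloor\delta n\rfloor)$, or (ii) each $Q_\lambda$ is the
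symmetric distribution with location $\lambda$ and a common radius $R$
satisfying $P(|R-\delta n|>\epsilon n)\leq\zeta_n$.

(a) There is a distribution $Q$ on $A^{\ast}$ with the following property.
For every mixture $\sum_g\pi_gQ_{\lambda_g}$ with locations in
$\Lambda_n$, the joint law of $m$ independent observed strings and their
class labels is within total variation distance $2m\zeta_n$ of the law
under which the strings are drawn from $Q$ independently of each other and
of the labels. In particular, a classifier that knows all the parameters
labels a string correctly with probability at most
$\max_g\pi_g+2\zeta_n$.

(b) For every estimator $\hat\lambda$ based on $m$ independent
observations from $Q_\lambda$, there is $\lambda\in\Lambda_n$ for which
\[
P\bigl(d(\hat\lambda,\lambda)<\epsilon n/2\bigr)\leq
e^{-\epsilon n}+2m\zeta_n.
\]
\end{corollary}

Condition (ii) covers the constant radius $\lfloor\delta n\rfloor$ and the
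Poisson radius with mean $\delta n$. Part (b) applies in particular to the
sample median string and to any modification of it. Thus no redefinition
of the median recovers the center of every such distribution from
quasipolynomially many observations.

The Laplace-like distribution does not satisfy (ii). Its radius is not
concentrated, and it returns the location string itself with probability
$1/(\rho+1)$. For this distribution we obtain the following.

\begin{corollary}
\label{cor:laplace}
Consider a Laplace-like mixture with locations in $\Lambda_n$, mixture
coefficients $\pi_g$, and a common dispersion $\rho$. Condition on the
event that the observed string is at distance $r$ from its own location,
where $|r-\delta n|\leq\epsilon n$. Then, with probability at least
$1-\zeta_n$, the posterior probability of each class $g$ given the string
lies between $(1-\zeta_n)\pi_g$ and $\pi_g/(1-\zeta_n)$.
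\end{corollary}

If $\rho=\delta n$, these radii account for a proportion of the
observations that is bounded away from zero.

\section{Concluding remarks}
\label{sec:remarks}

We have shown that a Levenshtein sphere of small linear radius can fail to
reveal its center, even approximately. A guarantee for clustering under
symmetric noise must therefore assume a separation proportional to the
length or restrict the location strings.

The result is a worst-case statement. Its centers consist of a tandem
repeat with scattered insertions followed by a run, and we claim nothing
about typical centers. The constant $\epsilon$ produced by the proof is
very small, and we have not determined its best dependence on $\delta$. We
also do not know whether the countable exceptional set in
Theorem~\ref{thm:main} is empty, or how far $\zeta_n$ can be reduced.

\section*{Appendix}
\setcounter{subsection}{0}
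\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Standard facts on strings}

We use the following facts without further comment.

We have $d(x,t)\geq\bigl||t|-|x|\bigr|$, and $d(x,t)=|t|-|x|$ if and only
if $x$ is a subsequence of $t$. Removing a common prefix or suffix does
not change the distance. Moreover,
\begin{equation}
d(xx',t)=\min_{t=t_1t_2}\{d(x,t_1)+d(x',t_2)\}.
\label{eq:split}
\end{equation}
An alignment of $x$ and $t$ is a path from $(0,0)$ to $(|x|,|t|)$ in the
planar grid with steps $(1,0)$, $(0,1)$, and $(1,1)$, and $d(x,t)$ is the
least cost of an alignment. Appending a letter shows that
\begin{equation}
|U(x,r+1)|\geq a|U(x,r)|,\qquad\mbox{and hence}\qquad
|\partial U(x,r)|\geq\tfrac12|U(x,r)|.
\label{eq:expand}
\end{equation}

A string of prime length with two different letters is primitive. A
primitive string $w$ occurs in a power of $w$ only at offsets divisible by
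$|w|$. If nonempty strings $w$ and $u$ are not powers of a common string,
then different sequences of $w$'s and $u$'s have different concatenations.
See~\cite{Lothaire} for these three facts.

\subsection{Placement of a dense set in a random set}

Let $\Pi$ be a set of positive integers, and let $z\geq0$ be an integer. A
\emph{placement} of a finite set $Y$ in the interval $(z,z+\ell)$ with $e$
\emph{pushes} consists of a set $D\subset\Pi\cap(z,z+\ell)$ with $|D|=e$
and a map $f:Y\to(\Pi\cap(z,z+\ell))\smallsetminus D$ such that
\[
f(y)-z+|D\cap(z,f(y))|=y\qquad\mbox{for all }y\in Y.
\]
Such a map is injective. In the application, $\Pi$ marks the blocks
$w^Muw^M$ of an observed string. The blocks in $D$ make the alignment
slip, and the blocks in $f(Y)$ absorb the insertions in the center.

\begin{lemma}
\label{lem:place}
Let $\Pi$ be a random set of positive integers. Suppose that there are
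$C,\gamma>0$ such that, for all $h$ and $k$, any $k$ disjoint intervals of
$h$ positive integers all miss $\Pi$ with probability at most
$(Ce^{-\gamma h})^k$. Then there are integers $\ell_j\geq e_j\geq0$ and
deterministic sets of integers $Y_j\subset(0,\ell_j+e_j)$, with
\[
\log\ell_j=2j\log j+O(j),\qquad |Y_j|\geq\ell_j/(2\ell_0),
\]
such that, for every $j$ and $z$, the set $Y_j$ has a placement in
$(z,z+\ell_j)$ with $e_j$ pushes with probability at least
$1-\exp(-2^j)$.
\end{lemma}

{\bf Proof.}
{\bf (Step 1)}
For a large integer $h$, we set $\ell_0=2h(h+1)$, $e_0=h$,
$Y_0=\{h(h+1)\}$, $K=2\ell_0$, and $\mu_j=4(2K+1)(j+1)^2$. We define
\begin{gather*}
\ell_{j+1}=(\mu_j+2K+1)\ell_j,\qquad e_{j+1}=\mu_je_j+\ell_j,\\
Y_{j+1}=\{(K+1)\ell_j+i(\ell_j+e_j)+y:\ 0\leq i<\mu_j,\ y\in Y_j\}.
\end{gather*}
By induction, $e_j\leq\ell_j$ and $Y_j\subset(0,\ell_j+e_j)$. The formula
for $\log\ell_j$ is immediate, and
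\[
\frac{\ell_j}{|Y_j|}=\ell_0\prod_{i<j}\Bigl(1+\frac1{4(i+1)^2}\Bigr)
\leq2\ell_0=K.
\]
A \emph{$0$-obstacle} is an interval of $h$ positive integers that misses
$\Pi$. A \emph{$(j+1)$-obstacle} is an integer interval with fewer than
$\ell_{j+1}$ elements that is the convex hull of two disjoint
$j$-obstacles. We call an open interval $(z,z+\ell_j)$ a \emph{$j$-cell},
and we call it \emph{clean} if it contains no $j$-obstacle.

{\bf (Step 2)}
We show by induction that $Y_j$ has a placement with $e_j$ pushes in every
clean $j$-cell. For $j=0$, choose a point
$f\in\Pi\cap(z+h^2,z+h^2+h]$, and put $e=z+h^2+h-f$, so that
$0\leq e<h$. The cell contains at least $h$ points of $\Pi$ on each side
of $f$. We push at $e$ points on the left and at $h-e$ points on the
right.

Now let $(z,z+\ell_{j+1})$ be clean. Any two $j$-obstacles in it
intersect. Since they are intervals, there is an integer $z^{\ast}$ that
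belongs to all of them. Choose $0\leq e<\ell_j$ with
$z-e\equiv z^{\ast}\pmod{\ell_j}$. The $j$-cells
\[
\bigl(z-e+i\ell_j,\ z-e+(i+1)\ell_j\bigr),\qquad1\leq i\leq\mu_j+2K,
\]
lie in the given cell and avoid $z^{\ast}$, so they are clean. Each admits
a placement of $Y_j$ and therefore contains at least $\ell_j/K$ points of
$\Pi$. We use placements of $Y_j$ in the middle $\mu_j$ cells. We add $e$
pushes in the first $K$ cells and $\ell_j-e$ pushes in the last $K$ cells.
The first $e$ pushes cancel the shift of the cells by $-e$, so this is a
placement of $Y_{j+1}$ with $e_{j+1}$ pushes.

{\bf (Step 3)}
A $j$-obstacle is built from $2^j$ disjoint $0$-obstacles. Let $g_j$ be
the number of possible configurations of these $2^j$ intervals with a
given left endpoint. Then $g_0=1$ and $g_{j+1}\leq\ell_{j+1}g_j^2$.
Therefore,
\[
\log(\ell_jg_j)\leq2^{j+1}\sum_{i\geq0}2^{-i}\log\ell_i\leq C'2^j\log h
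\]
for an absolute constant $C'$. A given $j$-cell thus fails to be clean
with probability at most $(Ch^{C'}e^{-\gamma h})^{2^j}$, which is at most
$\exp(-2^j)$ if $h$ is large enough.
\qed

\subsection{Proofs of the results}

{\bf Proof of Lemma~\ref{lem:growth}.}
The inequality $d(x,t)\geq|t|-|x|$ gives
$G_\vartheta(x)=O_\vartheta(a^{|x|})$. By (\ref{eq:split}),
$G_\vartheta(xx')\leq G_\vartheta(x)G_\vartheta(x')$. Hence $p_y$ exists
and is at most $\log a$. It is nondecreasing and convex in $\log\vartheta$
because each $\log G_\vartheta(y^N)$ is.

Insert before each letter $x_i$ of $x$ an arbitrary string that avoids the
letter $x_i$. Different choices give different strings, so
$G_\vartheta(x)\geq(1-b)^{-|x|}$. Conversely, if $t$ has $j$ zeros and $i$
other letters, then $d(0^m,t)\geq i+\max(j-m,0)$. Since $\vartheta<1-b$,
\[
G_\vartheta(0^m)\leq\sum_{j\geq0}(1-b)^{-j-1}\vartheta^{\max(j-m,0)}
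=O_\vartheta\bigl((1-b)^{-m}\bigr).
\]
This proves the statements about $p_0$ and $p_y$. The function $\kappa_y$
is continuous and strictly increasing, and the bounds on $p_y$ give it the
limits $0$ and $1$ at the endpoints.
\qed

{\bf Proof of Lemma~\ref{lem:phi}.}
We put $\kappa=c/L$.

(a) The Lipschitz property follows from the triangle inequality. Taking
$N=0$ gives $\Phi(t)\leq|t|$, and $d(w^N,t)\geq\kappa(|t|-NL)$ gives
$\Phi(t)\geq\kappa|t|$. Concatenating alignments gives subadditivity. For
the last inequality, take $N$ optimal for $tt'$ and split $w^N$ into the
parts aligned with $t$ and $t'$. At most one copy of $w$ is cut, and
removing its two pieces increases the total distance by at most $L$.

(b) In the alignment grid of $w^{N+1}$ and $t$, take a cheapest path from
$(0,0)$ to $((N+1)L,|t|)$ and a cheapest path from $(L,0)$ to $(NL,|t|)$.
By planarity, they share a vertex. Exchanging their final parts gives two
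alignments of $w^N$ with $t$. Hence
$2d(w^N,t)\leq d(w^{N+1},t)+d(w^{N-1},t)$.

(c) Take $N$ optimal for $tw^Mw^Mt'$ and a cheapest alignment with $w^N$.
Let $y$ be the substring of $w^N$ aligned with the first displayed $w^M$,
and let $e$ be the cost of this part of the alignment. There are strings
$y_1$ and $y_2$, each shorter than $w$, such that replacing $y$ with
$y_1w^My_2$ again gives a power of $w$. Optimality implies
\[
e+\kappa|y|\leq2L+\kappa(ML+2L).
\]
Since $|y|\geq ML-e$ and $1-\kappa\geq1/L$, we obtain $e\leq4L^2<M$.
Therefore one of these $M$ copies of $w$ is aligned without any edit. By
primitivity, it is aligned with one of the $N$ copies that form $w^N$. The
same argument applies to the second displayed $w^M$. Cutting the alignment
at these two copies, we obtain $i,k\leq M$ and $j=2M-i-k$ such that
\[
\Phi(tw^{2M}t')\geq\Phi(tw^i)+\Phi(w^j)+\Phi(w^kt').
\]
We have $\Phi(w^m)=cm$ for all $m$ by (a). Hence, by subadditivity, the
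right-hand side is at least $\Phi(tw^M)+\Phi(w^Mt')$. The reverse
inequality is contained in (a).

(d) The difference $d(w^{N+1},t)-d(w^N,t)$ equals $-L$ for $N<N_0(t)$ and
is at least $1-L$ for $N=N_0(t)$. By (b), $N_0(t)$ is optimal.
\qed

{\bf Proof of Lemma~\ref{lem:renewal}.}
(a) For $\vartheta<1$, using $cN+d(w^N,t)\geq\max(\Phi(t),cN)$, we have
\[
\vartheta^{\Phi(t)}\leq\sum_{N\geq0}\vartheta^{cN+d(w^N,t)}
=O_{\vartheta}\bigl((1+\Phi(t))\vartheta^{\Phi(t)}\bigr).
\]
Hence $\sum_t\vartheta^{\Phi(t)}$ and
$\sum_N\vartheta^{cN}G_\vartheta(w^N)$ have the same threshold of
convergence. By the root test, this threshold is $\theta$.

(b) We set
$f_m(\vartheta)=\vartheta^{-L}\sum_{t\in\mathcal F,\,|t|=m}
\vartheta^{\Phi(t)}$ for $0<\vartheta\leq1$. The set $\mathcal F$ is
closed under taking substrings, so Lemma~\ref{lem:phi}(a) gives
$f_{m+m'}\leq f_mf_{m'}$. Consequently,
$V_{\mathcal F}(\vartheta)=\sum_{t\in\mathcal F}\vartheta^{\Phi(t)}$
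converges if and only if $f_m(\vartheta)<1$ for some $m\geq1$. This is an
open condition. It fails at $\vartheta=1$ because $\mathcal F$ contains
every $0^m$. Thus the set of convergence is an open interval
$(0,\vartheta^{\ast})$.

Consider the series
\[
V(\vartheta)=\sum_{v\in\mathcal V}\vartheta^{\Phi(w^Mvw^M)},\quad
V_0(\vartheta)=\sum_{v\in\mathcal V}\vartheta^{\Phi(vw^M)},\quad
V_{\ast}(\vartheta)=\sum_{v\in\mathcal F}\vartheta^{\Phi(w^Mv)}.
\]
We have $\mathcal V\subset\mathcal F$. Conversely, locating the first
occurrence of $w^{2M}$ in $tw^{2M}$ shows that each $t\in\mathcal F$ is an
element of $\mathcal V$ followed by fewer than $2ML$ letters. By the
Lipschitz property, all three series converge exactly on
$(0,\vartheta^{\ast})$. In particular, $V$ increases continuously from $0$
to $\infty$ on this interval. By (\ref{eq:blocks}),
\begin{equation}
\sum_t\vartheta^{\Phi(t)}=V_{\mathcal F}(\vartheta)
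+V_0(\vartheta)V_{\ast}(\vartheta)\sum_{k\geq0}V(\vartheta)^k.
\label{eq:series}
\end{equation}
Comparing this with (a), we obtain $\theta<\vartheta^{\ast}$ and
$V(\theta)=1$.

(c) By primitivity, $\mathcal V$ contains every string $v\neq w$ of length
at most $L$. Since $\Phi$ is now integer-valued,
Lemma~\ref{lem:phi}(a) gives $\Phi(w^{2M})=2Mc$ and
$\Phi(w^M0w^M)=2Mc+1$. The exponents in $V$ therefore have greatest common
divisor one. The claim follows from (\ref{eq:series}) and the discrete
renewal theorem~\cite[Chapter XIII]{Feller}.
\qed

{\bf Proof of Theorem~\ref{thm:level}.}
{\bf (Step 1)}
We first replace the uniform distribution on $H_s$ with independent
blocks. Let $B_0,B_1,B_2,\ldots$ and $B_{\ast}$ be independent random
strings. Here $B_0$ ranges over the possible first blocks in
(\ref{eq:blocks}), $B_i$ for $i\geq1$ over the middle blocks, and
$B_{\ast}$ over the last blocks. In each case, the probability of a block
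$B$ is proportional to $\theta^{\Phi(B)}$. By
Lemma~\ref{lem:renewal}(b), the values of $\Phi$ on these blocks have a
finite exponential moment, and so do the values of $N^\pm\leq\Phi/c$.

The block $S=w^Muw^M$ has positive probability because $u\in\mathcal V$.
For $N=2M-1$, $2M$, and $2M+1$, the quantity $d(w^N,S)+c(N-2M)$ equals
$|u|+L-c$, $|u|$, and $|u|$, respectively. By convexity, $N^-(S)=2M$ and
$N^+(S)\geq2M+1$. Hence the numbers
\[
\nu^\pm=\E N^\pm(B_1)/\E\Phi(B_1)
\]
satisfy $0<\nu^-<\nu^+$.

At most one of the strings $B_0B_1\cdots B_kB_{\ast}$, $k\geq0$, belongs
to $H_s$. Each $t\in H_s\smallsetminus\mathcal F$ is obtained in this way
with probability $\theta^s/(V_0(\theta)V_{\ast}(\theta))$, which is of
order $1/|H_s|$ by Lemma~\ref{lem:renewal}(c). Moreover, $\mathcal F$
contains an exponentially small fraction of $H_s$. To prove (a), it is
therefore enough to bound the probability that this experiment produces a
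string in $H_s$ for which the asserted equality fails.

{\bf (Step 2)}
We define
\[
T_i=\sum_{0\leq j<i}N^-(B_j),\qquad
\Pi=\{T_i+M:\ i\geq1,\ B_i=S\}.
\]
Different indices give different points because $N^-(S)=2M$. The gaps
between consecutive points of $\Pi\cup\{0\}$ are independent, and all but
the first have the same law. Each is a sum over a geometric number of
blocks, so a gap has length at least $g$ with probability at most
$C_1e^{-\gamma g}$ for some $C_1,\gamma>0$.

Suppose that $k$ given disjoint intervals of $h$ positive integers miss
$\Pi$, and group them according to the gap in which they lie. There are at
most $2^k$ groupings. If a group has $m$ intervals and its gap starts $i$
positions before the first of them, then the gap has length at least
$i+mh$. Conditioning successively at the starting points of the gaps and
summing over $i\geq1$ for each group, we bound the probability by
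$(Ce^{-\gamma h})^k$. Thus Lemma~\ref{lem:place} applies to $\Pi$.

Let $J$ be the largest integer with $\ell_J\leq N/\log N$. Then
$J\geq(1/2-o(1))\log N/\log\log N$. Since $(\log2)/2>0.345$, we have
$2^J\geq N^{0.345/\log\log N}$ for large $N$. For a small constant
$\tau>0$, we set
\[
q=\lfloor\tau N/\ell_J\rfloor,\qquad
Y_N=\{i(\ell_J+e_J)+y:\ 0\leq i<q,\ y\in Y_J\}.
\]
Then $Y_N\subset[1,2\tau N]$ and $|Y_N|\geq\tau N/(4\ell_0)$. We
concatenate placements in $q$ consecutive cells. Except with probability
at most $N\exp(-2^J)$, this gives a placement $(D,f)$ of $Y_N$ in
$(0,q\ell_J)$ with $|D|=qe_J\leq\tau N$.

{\bf (Step 3)}
By Chernoff's bound, the following holds except with probability
exponentially small in $N$. We have $\Phi(B_0),\Phi(B_{\ast})\leq\tau N$,
and for every $m\leq s$ the sums over $1\leq i\leq m$ of $\Phi(B_i)$,
$N^-(B_i)$, and $N^+(B_i)$ are within $\tau N$ of their expectations.
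Assume this and the existence of the placement, and let
$t=B_0\cdots B_kB_{\ast}\in H_s$. Summing over all blocks $B$ of $t$, we
obtain
\begin{equation}
\sum_BN^\pm(B)=\nu^\pm s+O(\tau N).
\label{eq:lln}
\end{equation}
The points of $\Pi$ below $\tau N$ come from blocks of index at most
$k_0=O(\tau N)$. The implied constants do not depend on $\tau$.

We now choose an optimal value $N_B$ for each block. For $B_{\ast}$ and
for the blocks of index at most $k_0$, we take $N^-(B)$, except that we
take $2M+1$ for the blocks corresponding to points of $D$. By
Lemma~\ref{lem:phi}(b), the choices for the remaining blocks allow
$\sum_BN_B$ to be any integer in an interval with endpoints
$\nu^-s+O(\tau N)$ and $\nu^+s+O(\tau N)$. Since $N/s\in I$, we can
arrange that $\sum_BN_B=N$ if $\tau$ is small enough in terms of $I$.

Cut $w^N$ into the consecutive pieces $w^{N_B}$. The sum of the distances
between the pieces and their blocks is $s-cN$. Let $y\in Y_N$ and
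$f(y)=T_i+M$. The pieces preceding the one assigned to $B_i$ contain
\[
T_i+|D\cap(0,f(y))|=y-M
\]
copies of $w$. Since $f(y)\notin D$, the piece assigned to $B_i=S$ is
$w^{2M}$. Inserting $u$ after the $y$-th copy of $w$ turns this piece into
$S$ and lowers its distance from $|u|$ to zero. Different elements of
$Y_N$ affect different pieces. Hence, for every $Z\subset Y_N$,
\[
d(x_Z,t)\leq s-cN-|u||Z|.
\]
Together with (\ref{eq:lower}) and Step 1, this proves (a).

{\bf (Step 4)}
We may assume that $Y_N$ was constructed for a compact interval that
contains $I$ in its interior. By (a), the sphere in (b) contains almost
all of $H_s$. By (\ref{eq:lower}), its other elements lie in sets $H_{s'}$
with $s'<s$, and (\ref{eq:lower}) is strict for them. There are
$o(|H_s|)$ such strings with $s'\geq s-\sqrt s$ by (a), and $o(|H_s|)$
with $s'<s-\sqrt s$ by Lemma~\ref{lem:renewal}(c). This proves (b).

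For (c), take $Z=\emptyset$, $s=\lfloor N/\nu\rfloor$, $r=s-cN$, and
$\sigma=(1/\nu-c)/L$. From
$G_\vartheta(w^N)\geq\vartheta^r|\partial U(w^N,r)|$ and
$p_w(\theta)=(c/L)\log(1/\theta)$, we obtain
\[
p_w(\vartheta)\geq\sigma\log\vartheta+(\sigma+c/L)\log(1/\theta)
=p_w(\theta)+\sigma\log(\vartheta/\theta).
\]
\qed

{\bf Proof of Corollary~\ref{cor:fib}.}
We use the tie $(w,c,u)=(01,1,00)$. By Lemma~\ref{lem:phi}(d),
$\Phi(t)=|t|-N_0(t)$, and $N_0(t)$ is the number of occurrences of the
substring $01$. Every binary string consists of a possibly empty run of
ones, a sequence of pieces $0^i1^j$ with $i,j\geq1$, and a possibly empty
run of zeros. Each piece contributes $i+j-1$ to $\Phi$. Therefore,
\[
\sum_t\vartheta^{\Phi(t)}
=\frac1{(1-\vartheta)^2}\cdot\frac1{1-\vartheta/(1-\vartheta)^2}
=\frac1{1-3\vartheta+\vartheta^2}.
\]
It follows that $|H_s|=F_{2s+2}$ and $\theta=(3-\sqrt5)/2$.

In a run of length $m$, we can flip $\lfloor(m-1)/2\rfloor$ nonadjacent
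interior letters. Each flip costs one edit and increases $N_0$ by one.
Hence both $N_0(t)$ and
$N_1(t)=N_0(t)+\sum_{\mathrm{runs}}\lfloor(m-1)/2\rfloor$ are optimal for
$t$.

As in Step 1 of the preceding proof, a uniform element of $H_s$ may be
compared with a sequence of independent pieces $0^i1^j$ having
probabilities $\theta^{i+j-1}$. For such a piece,
\[
\E(i+j-1)=\frac{1+\theta}{1-\theta}=\sqrt5,\qquad
\E\Bigl(1+\Bigl\lfloor\frac{i-1}2\Bigr\rfloor
+\Bigl\lfloor\frac{j-1}2\Bigr\rfloor\Bigr)
=\frac{1+\theta^2}{1-\theta^2}=\frac3{\sqrt5}.
\]
Thus $N_0(t)/s\to1/\sqrt5$ and $N_1(t)/s\to3/5$ in probability. The cuts
in (\ref{eq:blocks}) fall between a $1$ and a following $0$, so $N_0$ and
$N_1$ are additive over the blocks. Equation~(\ref{eq:lln}) now gives
$\nu^-\leq1/\sqrt5$ and $\nu^+\geq3/5$. It remains to apply
Theorem~\ref{thm:level}(b) with $Z=\emptyset$, $N=n/2$, and $s=r+n/2$.
\qed

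{\bf Proof of Proposition~\ref{prop:criterion}.}
{\bf (Step 1)}
We first choose a tie. The slopes of $p_y$ at $\theta_0$ form a closed
interval that lies strictly on one side of $\delta$. Choose $\theta_1$
slightly below $\theta_0$ if this interval lies above $\delta$, and
slightly above $\theta_0$ otherwise. By convexity, all slopes at
$\theta_1$ remain strictly on the same side of $\delta$, whereas
$\beta(\theta_1)$ lies strictly on the other side.

For a large prime $L$, let $w$ be the prefix of length $L$ of
$yyy\cdots$. This string is primitive, and $w^N$ is within distance $|y|N$
of a power of $y$. Since
\[
|\log G_\vartheta(x)-\log G_\vartheta(x')|\leq d(x,x')\log(1/\vartheta),
\]
we have $p_w\to p_y$ locally uniformly as $L\to\infty$. Choose odd
integers $c$ with $c/L\to\kappa_y(\theta_1)$, and let $u$ be the prefix of
$w$ of length $(L+c)/2$. Then $(w,c,u)$ is a tie, and
$\theta=\kappa_w^{-1}(c/L)$ tends to $\theta_1$.

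Choose $\nu\in(\nu^-,\nu^+)$, and put $\sigma=(1/\nu-c)/L$. By
Theorem~\ref{thm:level}(c) and convexity, the numbers $\sigma$ stay
bounded as $L\to\infty$, and their accumulation points are slopes of $p_y$
at $\theta_1$. We can therefore fix $L$ so large that
\begin{equation}
\delta=\alpha\sigma+(1-\alpha)\beta(\theta)
\qquad\mbox{for some }0<\alpha<1.
\label{eq:tune}
\end{equation}
We also fix a compact interval $I\subset(\nu^-,\nu^+)$ that contains $\nu$
in its interior.

{\bf (Step 2)}
For a small constant $\gamma>0$, we set
\[
N=\lfloor\alpha n/L\rfloor,\quad k=\lfloor\gamma n\rfloor,\quad
n'=n-LN-k|u|,\quad s_0=cN+k|u|.
\]
If $\gamma$ is small, then $n'$ is of order $n$ and $|Y_N|\geq2k$. For
each $Z\subset Y_N$ with $|Z|=k$, the string $\lambda_Z=x_Z0^{n'}$ has
length $n$. Fix an integer $r$ with $|r-\delta n|\leq\gamma n$. We call a
pair of nonnegative integers $(s,j)$ \emph{regular} if
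\[
|j-\beta(\theta)n'|\leq\gamma n
\qquad\mbox{and}\qquad0\leq r+s_0-s-j\leq\gamma n.
\]
By (\ref{eq:tune}), a regular pair satisfies $s=N/\nu+O(\gamma n)$. Hence
$N/s\in I$ if $\gamma$ is small.

We put
\[
\omega_j=\frac{\theta^j|\partial U(0^{n'},j)|}{G_\theta(0^{n'})},\qquad
W=\theta^{-r-s_0}G_\theta(0^{n'}),\qquad
\xi=\exp(-N^{0.34/\log\log N}).
\]
The probability distribution $(\omega_j)$ has the moment generating
function
\[
\sum_j\omega_je^{zj}=\exp\bigl(n'(p_0(\theta e^z)-p_0(\theta))+o(n)\bigr)
\]
for $z$ near zero. Since $p_0$ is differentiable, Chernoff's bound shows
that the total mass of the $j$ with $|j-\beta(\theta)n'|>\gamma n$ is
exponentially small in $n$. By Lemma~\ref{lem:renewal}(c),
\begin{equation}
|H_s|\,|\partial U(0^{n'},j)|
=O\bigl(W\omega_j\theta^{\,r+s_0-s-j}\bigr),
\label{eq:pairs}
\end{equation}
with a matching lower bound for regular pairs.

{\bf (Step 3)}
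We define
\[
\Delta(t)=\min_{t=t_1t_2}\{\Phi(t_1)-s_0+d(0^{n'},t_2)\}.
\]
By (\ref{eq:lower}) and (\ref{eq:split}), $\Delta(t)\leq d(\lambda_Z,t)$
for every $Z$. Let $X$ be the set of strings $t$ such that
$\Delta(t)\leq r$ and $\Delta(t)<d(\lambda_Z,t)$ for some $Z$. A string
outside $X$ that belongs to one of the spheres $\partial U(\lambda_Z,r)$
belongs to all of them.

For $t\in X$, take a minimizing split $t=t_1t_2$, and put $s=\Phi(t_1)$
and $j=d(0^{n'},t_2)$. Then $s+j\leq r+s_0$, and (\ref{eq:lower}) is
strict for $t_1$ and some $Z\subset Y_N$. If $(s,j)$ is regular,
Theorem~\ref{thm:level}(a) leaves at most $\xi|H_s|$ choices for $t_1$.
The sum of (\ref{eq:pairs}) over the nonregular pairs with
$s+j\leq r+s_0$ is an exponentially small multiple of $W$. Hence
$|X|=O(\xi W)$.

Conversely, consider the regular pairs with $s+j=r+s_0$. They give at
least a constant multiple of $W$ pairs
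$(t_1,t_2)\in H_s\times\partial U(0^{n'},j)$ with $d(x_Z,t_1)=s-s_0$. Each
concatenation $t_1t_2$ lies in $U(\lambda_Z,r)$ and arises from at most
$n+r+1$ pairs. By (\ref{eq:expand}), $|\partial U(\lambda_Z,r)|$ is at
least a constant multiple of $W/n$. Therefore, for large $n$ and uniformly
in $r$ and $Z$,
\[
\frac{|X|}{|\partial U(\lambda_Z,r)|}=O(n\xi)\leq\zeta_n.
\]

{\bf (Step 4)}
The strings $w$ and $u$ are not powers of a common string, so different
sets $Z$ give different strings $\lambda_Z$. There are at least
$\binom{2k}{k}\geq2^k$ of them. Every string $\lambda$ of length $n$
satisfies
\[
|U(\lambda,\epsilon n)|\leq\vartheta^{-\epsilon n}G_\vartheta(\lambda)
\leq\vartheta^{-\epsilon n}G_\vartheta(0)^n,
\]
and $G_\vartheta(0)\to1$ as $\vartheta\to0$. Choosing first $\vartheta$
and then $\epsilon$ small, we make this bound at most $2^{k/2}$. A greedy
selection now gives at least $2^{k/2}$ strings $\lambda_Z$ at pairwise
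distance greater than $\epsilon n$. After decreasing $\epsilon$ if
necessary, they satisfy all the conditions of Definition~\ref{def:conf}.
\qed

{\bf Proof of Theorem~\ref{thm:main}.}
{\bf (Step 1)}
We show that, for $b=(a-1)\vartheta\leq1/16$,
\begin{equation}
2b-4b^2\leq p_{01}(\vartheta)\leq2b.
\label{eq:alt}
\end{equation}
Let $x^{(n)}=0101\cdots$ be the alternating string of length $n$.

For the lower bound, we read $x^{(n)}$ from the left. If the next two
letters are $e$ and $\bar e$, we may replace $e$ with $e$, replace $e$
with $fe$, or replace $e\bar e$ with $f\bar e$, where $f$ is any letter
other than $e$. The last two operations cost one edit each, and the output
determines the sequence of operations. Hence $\exp(p_{01}(\vartheta))$ is
at least the positive root of $z^2-(1+b)z-b$. At $z=1+2b-2b^2$, this
polynomial equals $4b^4-6b^3<0$. Therefore
$p_{01}(\vartheta)\geq\log(1+2b-2b^2)\geq2b-4b^2$.

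For the upper bound, fix $t$, and take the least $m\leq n$ with
$d(x^{(m)},t)\leq d(x^{(n)},t)$. No cheapest alignment of $x^{(m)}$ with
$t$ deletes a letter. Indeed, a deleted last letter could be dropped from
$x^{(m)}$. Any other deleted letter could be dropped together with its
successor, which leaves $x^{(m-2)}$, saves one deletion, and creates at
most one insertion.

Among the cheapest alignments, choose one that minimizes the sum of the
positions in $t$ to which the letters of $x^{(m)}$ are aligned. Then each
letter $e$ either becomes a single different letter or becomes a string
avoiding $e$ followed by $e$. An arbitrary string may be inserted at the
end. Consequently,
\[
G_\vartheta(x^{(n)})\leq\frac1{1-a\vartheta}
\sum_{m\leq n}\Bigl(b+\frac1{1-b}\Bigr)^m.
\]
Since $b+1/(1-b)\leq1+2b+2b^2\leq e^{2b}$, this proves (\ref{eq:alt}).

Now let $\delta=\beta(\theta_0)\leq1/15$, so that
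$b=(a-1)\theta_0\leq1/16$. Every slope of $p_{01}$ at $\theta_0$ is at
least
\[
\frac{p_{01}(\theta_0)-p_{01}(\theta_0/2)}{\log2}
\geq\frac{b-4b^2}{\log2}>\frac b{1-b}=\delta,
\]
because $(1-4b)(1-b)\geq45/64>\log2$. By
Proposition~\ref{prop:criterion}, $\delta$ is confounding.

{\bf (Step 2)}
Fix $L\geq2$ and $w=0^{L-1}1$. For real $c\in(0,L)$, we define
$\theta(c)=\kappa_w^{-1}(c/L)$ and
\[
g(c)=p_w(\theta(c))-p_0(\theta(c))
=\frac cL\log\frac1{\theta(c)}+\log\bigl(1-(a-1)\theta(c)\bigr).
\]
Both functions are continuous. We claim that $g$ vanishes on $[L-1,L)$ and
is real analytic and nonconstant on $(L-2,L-1)$.

For $c\geq L-1$, we embed $www\cdots$ greedily in $t$ as a subsequence and
apply Lemma~\ref{lem:phi}(d). This gives
\[
\sum_t\vartheta^{\Phi(t)}
=\sum_{N\geq0}\Bigl(\frac{\vartheta^c}{(1-b)^L}\Bigr)^N
\sum_{j=0}^{L-1}\frac{\vartheta^j}{(1-b)^{j+1}}.
\]
By Lemma~\ref{lem:renewal}(a), $\theta(c)$ is the root of
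$\vartheta^c=(1-b)^L$. Thus $g(c)=0$.

For $c\in(L-2,L-1)$, the optimal value of $N$ for a given string does not
depend on $c$, because $d(w^N,t)$ is convex and has integer differences.
The equation in Lemma~\ref{lem:renewal}(b) therefore takes the form
\[
\sum_{v\in\mathcal V}\theta(c)^{\,d_v+cN_v}=1
\]
with fixed nonnegative integers $d_v$ and $N_v$. This series converges at
a larger value of $\vartheta$, so it is analytic in $(\vartheta,c)$ near
$(\theta(c),c)$, with a positive derivative in $\vartheta$. By the
implicit function theorem, $\theta(c)$ and $g$ are analytic on
$(L-2,L-1)$.

If $g$ were constant on this interval, it would vanish there by
continuity. Then $p_w=p_0$ near $\theta(L-1)$, and $p_w$ would have only
one slope at that point. This contradicts Theorem~\ref{thm:level}(c) for
the tie $(w,L-1,0^L)$. The claim is proved.

{\bf (Step 3)}
Apart from countably many values, each $\theta_0\in(0,1/a)$ satisfies
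\[
1-\frac1{L-1}<\kappa_0(\theta_0)<1-\frac1L
\]
for some $L\geq2$. We use the notation of Step 2 for this $L$. We have
$\kappa_w(\theta_0)\geq\kappa_0(\theta_0)>1-2/L$. Since
$\kappa_0(\theta(L-1))=1-1/L$, we also have $\theta_0<\theta(L-1)$. Hence
$\theta_0=\theta(c)$ for some $c\in(L-2,L-1)$.

If $\beta(\theta_0)$ is a slope of $p_w$ at $\theta_0$, then
$g(c')-g(c)\geq-o(|c'-c|)$ as $c'\to c$, and therefore $g'(c)=0$. A
nonconstant analytic function has at most countably many critical points.
Taking the union over $L$, we see that Proposition~\ref{prop:criterion}
applies to all but countably many $\theta_0$. Since $\beta$ is a bijection
onto $(0,a-1)$, the theorem follows.
\qed

{\bf Proof of Corollary~\ref{cor:cluster}.}
For $|r-\delta n|\leq\epsilon n$, let $C_r$ be the intersection in
Definition~\ref{def:conf}(iii). These sets are pairwise disjoint.

In case (i), let $Q$ be uniform on the union of the $C_r$ with
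$r\leq\delta n$. By (\ref{eq:expand}), the radii below
$(\delta-\epsilon)n$ account for a fraction at most
$a^{1-\epsilon n}\leq\zeta_n$ of each ball. In case (ii), let $Q$ draw
uniformly from $C_R$ if $|R-\delta n|\leq\epsilon n$ and return the empty
string otherwise. In both cases, every $Q_\lambda$ with
$\lambda\in\Lambda_n$ is within total variation distance $2\zeta_n$ of
$Q$. Coupling the observations one at a time proves (a).

For (b), the events $d(\hat\lambda,\lambda)<\epsilon n/2$ are disjoint for
different $\lambda\in\Lambda_n$. If the observations are drawn from $Q$,
one of these events has probability at most $e^{-\epsilon n}$. Drawing
them from the corresponding $Q_\lambda$ changes this probability by at
most $2m\zeta_n$.
\qed

{\bf Proof of Corollary~\ref{cor:laplace}.}
Under the conditioning, the observed string lies in $C_r$ with probability
at least $1-\zeta_n$. For such a string, the posterior probability of
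class $g$ is proportional to $\pi_g/|\partial U(\lambda_g,r)|$. All of
these sphere sizes lie between $|C_r|$ and $|C_r|/(1-\zeta_n)$.
\qed

\begin{thebibliography}{99}

\bibitem{BS}
R.~Basu and A.~Sly.
Lipschitz embeddings of random sequences.
\emph{Probab. Theory Related Fields}, 159, 2014.

\bibitem{BC}
B.~Bukh and C.~Cox.
Periodic words, common subsequences and frogs.
\emph{Ann. Appl. Probab.}, 32, 2022.

\bibitem{BVW}
A.~Burudgunte, P.~Valiant, and H.~Wang.
Quasipolynomial trace reconstruction.
arXiv:2607.04073, 2026.

\bibitem{CP}
Z.~Chase and Y.~Peres.
Approximate trace reconstruction of random strings from a constant number
of traces.
arXiv:2107.06454, 2021.

\bibitem{CZ}
C.~Chauve and L.~Zhang.
On the size of the neighborhoods of a word.
arXiv:2505.13796, 2025.

\bibitem{DRRS}
S.~Davies, M.~Z.~R\'acz, C.~Rashtchian, and B.~G.~Schiffer.
Approximate trace reconstruction.
arXiv:2012.06713, 2020.

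\bibitem{Feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications},
volume~1. Wiley, third edition, 1968.

\bibitem{GY}
R.~Gabrys and E.~Yaakobi.
Sequence reconstruction over the deletion channel.
\emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem{Gacs}
P.~G\'acs.
Compatible sequences and a slow Winkler percolation.
\emph{Combin. Probab. Comput.}, 13, 2004.

\bibitem{KLSV}
H.~Kesten, B.~N.~B.~de Lima, V.~Sidoravicius, and M.~E.~Vares.
On the compatibility of binary sequences.
\emph{Comm. Pure Appl. Math.}, 67, 2014.

\bibitem{KLT}
J.~Kim, H.~Liu, and T.~Tran.
Exponential decay of intersection volume with applications on
list-decodability and Gilbert--Varshamov type bound.
\emph{IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem{Kohonen}
T.~Kohonen.
Median strings.
\emph{Pattern Recognit. Lett.}, 3, 1985.

\bibitem{KH}
H.~Koyano and M.~Hayashida.
Volume formula and growth rates of the balls of strings under the edit
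distances.
\emph{Appl. Math. Comput.}, 458, 2023.

\bibitem{KHA}
H.~Koyano, M.~Hayashida, and T.~Akutsu.
Optimal string clustering based on a Laplace-like mixture and EM algorithm
on a set of strings.
arXiv:1411.6471, 2014.

\bibitem{Lev}
V.~I.~Levenshtein.
Efficient reconstruction of sequences.
\emph{IEEE Trans. Inform. Theory}, 47, 2001.

\bibitem{Lothaire}
M.~Lothaire.
\emph{Combinatorics on Words}.
Cambridge University Press, 1997.

\bibitem{OAI}
OpenAI.
Quantitative lower bounds for trace reconstruction.
Preprint, github.com/openai/math, 2026.

\bibitem{PGK}
V.~L.~P.~Pham, K.~Goyal, and H.~M.~Kiah.
Sequence reconstruction problem for deletion channels: a complete
asymptotic solution.
In \emph{Proc. IEEE Int. Symp. Information Theory}, 2022.

\bibitem{Tiskin}
A.~Tiskin.
Periodic string comparison.
In \emph{Proc. Combinatorial Pattern Matching}, 2009.

\end{thebibliography}

\end{document}
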